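Claude

*Autonomous unpublished manuscript*

UDC 519.6

# EXACT CONVERGENCE ORDERS OF A TWO-STEP GAUSS-NEWTON METHOD ON ANALYTIC PROBLEMS AND A COMPARISON WITH THE ONE-STEP METHOD

**Резюме.** Двокроковий метод типу Гаусса-Ньютона розглянуто для аналітичних задач із матрицею Якобі повного рангу, в яких нев'язка у розв'язку ортогональна до других похідних. Для таких задач загального положення і майже всіх близьких початкових наближень його порядок дорівнює $2$, $(1+\sqrt{13})/2$ або $1+\sqrt2$, залежно від порядку дотику. У кожному випадку знайдено найменшу розмірність, у якій за такого порядку метод Гаусса-Ньютона може збігатися швидше.

**Abstract.** We study the two-step Gauss-Newton method with a midpoint Jacobian on analytic least squares problems of full rank. Let $\nu$ be the lowest order of a derivative of the residual function that is not orthogonal to the residual at the solution. For $\nu=3$, $\nu=4$ and $\nu\ge5$ (which includes zero residual), the method converges locally with order at least $2$, $(1+\sqrt{13})/2$ and $1+\sqrt2$, respectively, however large the residual is. A finite algebraic test, passed by generic problems of each class, decides whether this order is exact for almost all nearby starting pairs. The method can have exactly this order on a problem that the ordinary Gauss-Newton method solves in finitely many steps from every nearby point. The least numbers of unknowns for which this happens are $1$, $2$ and $4$, respectively.

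*Key words.* Least squares problem, Gauss-Newton method, King-Werner method, nonzero residual, exact order of convergence, finite termination.

## 1. Introduction

We are concerned with local solutions $x_*$ of the problem

$$\min f(x):=\tfrac12F(x)^TF(x),\qquad F:D\subseteq\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1}$$

With $A^\dagger=(A^TA)^{-1}A^T$, the Gauss-Newton method reads

$$x_{k+1}=T(x_k):=x_k-F'(x_k)^\dagger F(x_k). \tag{2}$$

Its two-step modification [2, 9] starts from a pair $x_0,y_0$ and computes

$$\begin{cases}x_{k+1}=x_k-F'(z_k)^\dagger F(x_k),\qquad z_k=(x_k+y_k)/2,\\ y_{k+1}=x_{k+1}-F'(z_k)^\dagger F(x_{k+1}).\end{cases} \tag{3}$$

Each method needs one new residual, one Jacobian and one factorization per iteration.

For equations, the method (3) goes back to Bartish [1], King [10] and Werner [16]; see also Potra [13]. Iakymchuk, Shakhno and Yarmola [9] analyzed it for the problem (1). They obtained the order $1+\sqrt2$ for zero residual and a linear estimate for small nonzero residuals. In each of their tests, (3) took fewer iterations than (2).

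These estimates bound the error from above, so they cannot show that one method is faster than the other on a given problem. The recent bounds on the universal order of methods without memory [4, 5] do not address this either. We therefore ask: *which order does (3) actually have on a given problem, and is it then faster than (2)?*

For analytic problems of full rank, Theorem 1 shows that there are two intermediate regimes between linear convergence and the order $1+\sqrt2$. Their orders are $2$ and $(1+\sqrt{13})/2$. The theorem also gives a necessary and sufficient condition for each of the three orders to be exact almost everywhere. Theorem 2 compares the methods. In particular, suppose that the residual is zero and (3) has exact order $1+\sqrt2$. If $n\le3$, then (2) has exact order $2$. If $n\ge4$, then (2) may terminate in four steps. To our knowledge, these results are new.

Newton's method is known to have order exactly two if $F''(x_*)(h,h)\ne0$ for all $h\ne0$ [12, 10.2.2]. The analogous condition for (3) would be $F'(x_*)^\dagger F''(x_*)(h,h')\ne0$ for all $h,h'\ne0$. By Hopf's theorem [7], it never holds when $n\ge3$. We use instead the Green function technique of complex dynamics, developed by Hubbard and Papadopol [8], Sibony [15], and Favre and Jonsson [6]. The last of these works gives the exact rate of almost all orbits for dominant superattracting germs in two variables. We prove the version that we need, which allows weights, any dimension and non-dominant maps.

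## 2. Preliminaries

Throughout the paper, $F$ is real analytic near $x_*$, the matrix $J=F'(x_*)$ has rank $n$, and $J^TF(x_*)=0$. We shift the variables so that $x_*=0$. A superscript on a map denotes iteration, and constants $C$ do not depend on $k$.

**Definition 1.** The *contact order* $\nu\in\{2,3,\dots,\infty\}$ of the problem is the order of vanishing at $0$ of

$$g(x)=F(0)^T\big(F(x)-F(0)\big).$$

Zero residual gives $\nu=\infty$. If $\nu\ge3$, then $f''(0)=J^TJ$, so $0$ is a strict local solution of (1). For finite $\nu$, let $g_\nu$ be the homogeneous part of $g$ of degree $\nu$. We put

$$x\cdot y=\tfrac12J^\dagger F''(0)(x,y),\qquad \gamma(x)=(J^TJ)^{-1}\nabla g_\nu(x). \tag{4}$$

The vector-valued product $x\cdot y$ is bilinear and commutative, but need not be associative. We also use it on $\mathbb C^n$.

**Definition 2.** A sequence $r_k\ge0$ has *order at least* $\lambda>1$ if $r_k\le Cq^{\lambda^k}$ for some $q\in(0,1)$. It has *exact order* $\lambda$ if $\lambda^{-k}\log r_k$ has a finite negative limit.

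We take $r_k=\|x_k\|$ for (2) and $r_k=\max\{\|x_k\|,\|y_k\|\}$ for (3). A *method has exact order $\lambda$* on a problem if $r_k$ does for Lebesgue-almost every starting point, or pair, near the solution. For such starts, $\log r_{k+1}/\log r_k\to\lambda$.

**Definition 3.** Give the variables $\xi_1,\dots,\xi_d$ real weights $w_1,\dots,w_d\ge1$, and give the monomial $\xi^\alpha$ the weight $\sum\alpha_iw_i$. A real analytic germ $\Phi:(\mathbb R^d,0)\to(\mathbb R^d,0)$ has *leading part $P$ of degree* $\lambda>1$ if all monomials of $\Phi_i$ have weight at least $\lambda w_i$, and $P_i$ is the sum of the terms of weight exactly $\lambda w_i$.

Substitution of power series shows that $\Phi^k$ then has leading part $P^k$ of degree $\lambda^k$.

The first lemma is standard.

**Lemma 1.** *Let $u\not\equiv-\infty$ be plurisubharmonic on a polydisc centered at $0$. Then $u$ is finite at almost every real point of the polydisc.*

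*Proof.* In one variable, $\{u=-\infty\}$ is polar and so has zero length [14]. In general, start at a point where $u$ is finite, apply this fact to the coordinates one after another, and use Fubini's theorem. □

**Lemma 2.** *Let $P$ be as in Definition 3, and let $\Delta$ be the closed unit polydisc in $\mathbb C^d$. If $P^d\not\equiv0$, then $M_k:=\max_\Delta\|P^k\|_\infty\ge\exp(-C\lambda^k)$ for all $k$.*

*Proof.* Let $X_k$ be the Zariski closure of $P^k(\mathbb C^d)$. These varieties are irreducible, contain $0$ and decrease with $k$. Since $X_{k+1}$ is the closure of $P(X_k)$, the sequence is constant after its first repetition. Each strict inclusion lowers the dimension, and $\dim X_d\ge1$. Hence $X_k=X_d$ for $k\ge d$, and all $M_k$ are positive.

By Chevalley's theorem, $P^{d+1}(\mathbb C^d)$ contains a nonempty Zariski open subset of $X_d$. Its preimage under $P^d$ is nonempty and open. It is covered by the closed sets

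$$\{\xi:P^d(\xi)\in P^{d+1}(j\Delta)\},\qquad j=1,2,\dots$$

By Baire's theorem, one of them contains a closed polydisc $E$ with nonempty interior. For this $j$, we have $P^k(E)\subseteq P^{k+1}(j\Delta)$ for all $k\ge d$.

Dilating a polydisc about its center by a factor $s\ge1$ multiplies the maximum modulus of a polynomial of degree $\ell$ by at most $s^\ell$ (Bernstein's inequality). Since $\deg P^k\le\lambda^k\max w_i$, we get

$$M_k\le C_1^{\lambda^k}\max_E\|P^k\|_\infty\le C_1^{\lambda^k}\max_{j\Delta}\|P^{k+1}\|_\infty\le C_2^{\lambda^k}M_{k+1},\qquad k\ge d.$$

Multiplying these inequalities proves the lemma. □

**Lemma 3.** *Let $\Phi$ have leading part $P$ of degree $\lambda$, and put $r_k=\|\Phi^k(\xi)\|_\infty$ for $\xi$ near $0$.*

*(a) The sequence $r_k$ has order at least $\lambda$.*

*(b) If $P^d\equiv0$, it has order at least $\mu$, where $\mu>\lambda$ depends only on $d$, $\lambda$ and the weights.*

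*(c) If $P^d\not\equiv0$ and every monomial of $P$ contains a variable of weight one, it has exact order $\lambda$ for almost every real $\xi$.*

*Proof.* Put $[\xi]=\max_i|\xi_i|^{1/w_i}$. Only finitely many monomials have weight below any given bound. So there are $\delta>0$ and $C\ge1$ such that, for small complex $\xi$,

$$[\Phi(\xi)]\le C[\xi]^\lambda,\qquad|\Phi_i(\xi)-P_i(\xi)|\le C[\xi]^{\lambda w_i+\delta}. \tag{5}$$

Let $A=(\log C)/(\lambda-1)$. Choose $t>0$ so that $\log t+A<0$ and (5) holds on the polydisc $U=\{[\xi]<t\}$. Then $[\Phi(\xi)]\le[\xi]$ on $U$. The functions

$$u_k=\lambda^{-k}\big(\log[\Phi^k]+A\big) \tag{6}$$

are plurisubharmonic and negative on $U$, and they decrease with $k$ by (5). Thus $r_k\le[\Phi^k(\xi)]\le\exp(\lambda^ku_0(\xi))$, which proves (a).

If $P^d\equiv0$, every monomial of $\Phi^d_i$ has weight greater than $\lambda^dw_i$. It therefore has weight at least $\mu^dw_i$, for some $\mu>\lambda$ as in the statement. Applying (a) to $\Phi^d$ and using the monotonicity of $[\Phi^k(\xi)]$ proves (b).

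Now assume the hypotheses of (c). The map $P^k$ has $O(\lambda^{kd})$ monomials. By Lemma 2, one of its coefficients has modulus at least $\exp(-C\lambda^k)$. This is also a Taylor coefficient of some $\Phi_i^k$, at a monomial of weight $\lambda^kw_i$. On $K=\{[\xi]\le t/2\}$, Cauchy's inequality gives

$$\max_K|\Phi^k_i|\ge\exp(-C\lambda^k)\,(t/2)^{\lambda^kw_i}.$$

Hence $\max_Ku_k\ge-M$ with $M$ independent of $k$. The compact sets $K\cap\{u_k\ge-M\}$ are nested and nonempty, so they have a common point. Therefore $u=\lim u_k$ is plurisubharmonic and $u\not\equiv-\infty$. By Lemma 1, it is finite at almost every real point.

It remains to show that $r_k$ has exact order $\lambda$ whenever $u(\xi)$ is finite. For $t_k=[\Phi^k(\xi)]$ we have $\lambda^{-k}\log t_k\to u(\xi)<0$, and $r_k\le t_k$. Suppose that $r_k\le t_k^{1+\varepsilon}$ for infinitely many $k$, where $0<\varepsilon\le\delta$. Every monomial of $P$ contains a variable of weight one, so (5) gives, for these $k$,

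$$|\Phi_i^{k+1}(\xi)|\le Ct_k^{\lambda w_i+\varepsilon},\qquad t_{k+1}\le Ct_k^{\lambda+\varepsilon/\max w_i}.$$

This contradicts $\log t_{k+1}/\log t_k\to\lambda$. Thus $\log r_k/\log t_k\to1$. □

The next lemma prescribes the Gauss-Newton map and the contact order at the same time. For $g=0$, it is Poincaré's linearization theorem for the vector field $x-T(x)$; see [3, Lemma 4].

**Lemma 4.** *Let $T(x)=O(\|x\|^2)$ and $g(x)=O(\|x\|^3)$ be real analytic germs at $0\in\mathbb R^n$, with values in $\mathbb R^n$ and $\mathbb R$. There is a real analytic germ $H(x)=x+O(\|x\|^2)$ such that $T$ is the Gauss-Newton map of $F=(H,1+g)$.*

*Proof.* We need $F'^TF'(x-T)=F'^TF$. Put $H=x+W$ and

$$b=\big(1+g-\nabla g^T(x-T)\big)\nabla g.$$

The required equation becomes

$$V=(I+W')T+(I+W'^T)^{-1}b,\qquad\text{where } V=W'x-W. \tag{7}$$

Passing from $W$ to $V$ multiplies the homogeneous part of degree $j$ by $j-1$. So $V$ determines $W$ among power series starting in degree two.

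We use the submultiplicative norm $\|\sum c_\alpha x^\alpha\|_\rho=\sum\|c_\alpha\|\rho^{|\alpha|}$. Then $\|W'\|_\rho\le2\|V\|_\rho/\rho$, and $\|T\|_\rho,\|b\|_\rho\le C\rho^2$ for small $\rho$.

Consider the ball $\|V\|_\rho\le\rho/4$ of real series starting in degree two. On it, the right side of (7) starts in degree two, has norm at most $4C\rho^2$, and is Lipschitz in $V$ with constant at most $10C\rho$. For small $\rho$, the contraction principle gives a solution. □

For an algebra $B$, let $B^2$ denote the linear span of its products.

**Lemma 5.** *Let $B$ be a commutative complex algebra, not necessarily associative, with $1\le\dim B\le3$. If an iterate of $Q(x)=x\cdot x$ vanishes identically, then $B^2\ne B$.*

*Proof.* Suppose that $B^2=B$. By polarization, the closure $X$ of $Q(B)$ is an irreducible cone that spans $B$. Also $X\ne B$, since iterates of a dominant map are dominant. An irreducible cone of dimension at most one is a linear subspace. So $\dim B=3$ and $\dim X=2$.

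Take a plane in $B$ containing two vectors with linearly independent images. Its image is dense in $X$. The three components of $Q$ therefore restrict to a basis of the quadratic forms on this plane. Consequently,

$$Q=L\circ(q_1,q_2,q_3),\qquad q_1q_3=q_2^2,$$

where $L$ is a linear isomorphism and the $q_i$ are linearly independent quadratic forms on $B$. Unique factorization gives $(q_1,q_2,q_3)=(\ell_1^2,\ell_1\ell_2,\ell_2^2)$ with independent linear forms $\ell_1,\ell_2$.

Thus $Q=V\circ\ell$, where $\ell:B\to\mathbb C^2$ is onto and $V(s)=L(s_1^2,s_1s_2,s_2^2)$. The image of $\ell\circ V$ spans $\mathbb C^2$, so this map is dominant by the remark on cones above. Hence $Q^k=V\circ(\ell\circ V)^{k-1}\circ\ell\not\equiv0$ for all $k$, a contradiction. □

## 3. Local Convergence Orders of Method (3)

For $\nu\ge3$, we define a number $\lambda_\nu$ and polynomial maps $P$ and $Q$ as follows, with $z=(x+y)/2$.

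| Contact order | $\lambda_\nu$ | $P(x,y)$ | $Q(x)$ |
|---|---|---|---|
| $\nu=3$ | $2$ | $\big(x\cdot y-\gamma(z),\ -\gamma(z)\big)$ | $x\cdot x-\gamma(x)$ |
| $\nu=4$ | $(1+\sqrt{13})/2$ | $\big(x\cdot y,\ -\gamma(x)/8\big)$ | $x\cdot x$ |
| $5\le\nu\le\infty$ | $1+\sqrt2$ | $\big(x\cdot y,\ (x\cdot y)\cdot x\big)$ | $x\cdot x$ |

**Theorem 1.** *Let $F$ be analytic near a stationary point $x_*$ of (1), let $F'(x_*)$ have full rank, and let $\nu\ge3$.*

*(a) For all starting pairs near $x_*$, the method (3) converges to $x_*$ with order at least $\lambda_\nu$.*

*(b) If $P^{2n}\not\equiv0$, the method (3) has exact order $\lambda_\nu$.*

*(c) If $P^{2n}\equiv0$, it has order at least $\mu(n,\nu)>\lambda_\nu$ for all nearby starting pairs.*

*The same statements hold for the method (2), with $2$ in place of $\lambda_\nu$ and $Q^n$ in place of $P^{2n}$.*

*Proof.* Put

$$\psi(z)=F'(z)^\dagger F(0)=\big(F'(z)^TF'(z)\big)^{-1}\nabla g(z).$$

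For finite $\nu$ we have $\psi(z)=\gamma(z)+O(\|z\|^\nu)$, where $\gamma$ has degree $\nu-1$. For $\nu=\infty$ we have $\psi=0$. Since $F'(z)^\dagger F'(z)=I$, Taylor expansion gives

$$\begin{aligned}v-F'(z)^\dagger F(v)&=F'(z)^\dagger\big(F'(z)v-F(v)+F(0)\big)-\psi(z)\\&=v\cdot(2z-v)-\psi(z)+R(z,v).\end{aligned} \tag{8}$$

Here $R$ is analytic, contains only terms of degree at least three, and satisfies $R(z,0)=0$. One iteration of (3) is therefore the analytic map $\Phi(x,y)=(x^+,y^+)$ given by

$$x^+=x\cdot y-\psi(z)+R(z,x), \tag{9}$$

$$y^+=x^+\cdot(x+y-x^+)-\psi(z)+R(z,x^+). \tag{10}$$

Write $\lambda=\lambda_\nu$. Give the coordinates of $x$ weight $1$ and those of $y$ weight $w=\lambda-1$. In the three cases, $\lambda w$ equals $2$, $3$ and $\lambda+1$, respectively.

In (9), the product has weight $\lambda$, and $R$ has weight at least $3>\lambda$. The term $\psi(z)$ has weight at least $\nu-1$, so it contributes to weight $\lambda$ only when $\nu=3$. This gives the first component of $P$.

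In (10), the terms $x^+\cdot x$, $x^+\cdot y$, $x^+\cdot x^+$ and $R(z,x^+)$ have weights at least

$$\lambda+1,\qquad\lambda+w,\qquad2\lambda,\qquad\lambda+2.$$

- If $\nu=3$, these all exceed $2$, and the part of $y^+$ of weight $2$ is $-\gamma(z)$.
- If $\nu=4$, they all exceed $3$. Since $w>1$, the part of weight $3$ is $-\gamma(x/2)=-\gamma(x)/8$.
- If $\nu\ge5$, then $\psi(z)$ has weight at least $4>\lambda+1$. The part of weight $\lambda+1$ is $(x\cdot y)\cdot x$.

Thus $\Phi$ has leading part $P$ of degree $\lambda$. Every monomial of $P$ contains a variable of weight one, because $w=1$ for $\nu=3$ and $P(0,y)=0$ for $\nu\ge4$. Lemma 3 with $d=2n$ proves (a)–(c).

Finally, (8) with $v=z=x$ gives $T(x)=Q(x)+O(\|x\|^3)$. Lemma 3 with $d=n$ and unit weights proves the statements on (2). □

**Remark 1.** If $\nu=2$, put $S=(J^TJ)^{-1}g''(0)$. This matrix is similar to a nonzero symmetric matrix, so its spectral radius $\kappa$ is positive. By (8), $T'(0)=-S$ and $\Phi'(0)(x,y)=(-Sz,-Sz)$. These maps have the same nonzero eigenvalues. If $\kappa<1$, the linear convergence theorem [12, 10.1.4] shows that both methods have root convergence factor $\kappa$. So the second step does not improve the linear rate.

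**Corollary 1.** *Fix $J$ and $\nu\ge3$. Unless the data (4) lie in a proper algebraic subset, the method (3) has exact order $\lambda_\nu$ and the method (2) has exact order $2$.*

*Proof.* The coefficients of $P^{2n}$ and $Q^n$ are polynomials in these data, so one example suffices. After a linear change of variables, $J^TJ=I$. Take the coordinatewise product and, for finite $\nu$, $g_\nu(v)=-\sum_iv_i^\nu/\nu$. Then $P$ and $Q$ preserve the open positive orthants. □

The usual initialization $y_0=x_0$ lies in a null set of pairs, so it needs a separate argument.

**Corollary 2.** *Let $\nu\ge5$, and suppose that $(a\cdot a)\cdot a=a$ for some nonzero $a\in\mathbb C^n$. Then (3) has exact order $1+\sqrt2$. The order is also exact for $y_0=x_0$ and almost every nearby $x_0$.*

*Proof.* Put $b=a\cdot a$. Then $P(a,b)=(a,b)$, so Theorem 1 gives the first claim.

Next take $x_0=y_0=\tau a$ with a small complex $\tau$. We claim that, for $k\ge1$,

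$$x_k=\alpha_k\tau^{p_k}a_k+O(\tau^{p_k+1}),\qquad y_k=\beta_k\tau^{q_k}a+O(\tau^{q_k+1}),$$

where $\alpha_k,\beta_k\ge1$ and $p_k<q_k<2p_k$. Here $a_k=b$ for odd $k$ and $a_k=a$ for even $k$.

By (9) and (10), this holds for $k=1$ with $(\alpha_1,\beta_1,p_1,q_1)=(1,2,2,3)$. If it holds for $k$, the inequalities $p_k<q_k<2p_k$ show that the lowest terms of (9) and (10) come from $x_k\cdot y_k$ and $x_{k+1}\cdot x_k$. So it holds for $k+1$, with

$$\alpha_{k+1}=\alpha_k\beta_k,\quad\beta_{k+1}=\alpha_k^2\beta_k,\quad p_{k+1}=p_k+q_k,\quad q_{k+1}=2p_k+q_k.$$

In particular, $p_k=O((1+\sqrt2)^k)$. By Cauchy's inequality, the functions (6) satisfy $\max_{|\tau|\le\tau_0}u_k(\tau a,\tau a)\ge-M$ for some fixed $\tau_0>0$ and $M$. As in Lemma 3, the plurisubharmonic function $x\mapsto u(x,x)$ is not identically $-\infty$. Lemma 1 and the last paragraph of the proof of Lemma 3 finish the proof. □

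## 4. Applications

We now determine when the usual ranking of the methods can be reversed on a problem where (3) has its nominal order. Put

$$n_3=1,\qquad n_4=2,\qquad n_\nu=4\quad(5\le\nu\le\infty).$$

**Theorem 2.** *Consider analytic problems of full rank with $n$ unknowns and contact order $\nu\ge3$.*

*(a) If $n<n_\nu$ and the method (3) has exact order $\lambda_\nu$, then the method (2) has exact order $2<\lambda_\nu$.*

*(b) For each $n\ge n_\nu$ there is a problem on which (3) has exact order $\lambda_\nu$, while (2) reaches $x_*$ in at most $n_\nu$ steps from every nearby point.*

*In (b), one can take $m=n+1$. For $\nu=\infty$, one can take $m=n$ and zero residual. For $\nu\ge5$, the order of (3) on this problem is also exact for $y_0=x_0$ and almost every nearby $x_0$.*

*Proof.* (a) By Theorem 1, it suffices to show that $Q^n\equiv0$ implies $P^{2n}\equiv0$.

If $\nu=4$, then $n=1$, and $Q=0$ means that the product is zero. Hence $P(x,y)=(0,-\gamma(x)/8)$ and $P^2\equiv0$.

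If $\nu\ge5$, put $B_0=\mathbb C^n$ and $B_{j+1}=B_j^2$. These are nested subalgebras, and $P$ maps $B_j\times B_j$ into $B_{j+1}\times B_{j+1}$. By Lemma 5, their dimensions decrease strictly until they reach zero. So $P^n\equiv0$.

(b) We choose $T$ and $g$, and take $F=(H,1+g)$ from Lemma 4. Then $J^TJ=I$, the function in Definition 1 is the chosen $g$, and $Q$ is the quadratic part of $T$. This determines the product.

It suffices to treat $n=n_\nu$. For larger $n$, let $T$ and $g$ be independent of the additional variables, and let the additional components of $T$ be zero.

*The case $\nu=3$.* Take $T=0$ and $g(v)=v^3/3$. Then $\gamma(v)=v^2$ and $x\cdot y=xy$, so

$$P(x,y)=-\tfrac14\big((x-y)^2,\ (x+y)^2\big).$$

This map vanishes only at the origin. Hence $P^2\not\equiv0$.

*The case $\nu=4$.* Take $T(v)=(2v_1v_2,0)$ and $g(v)=-8v_1^3v_2$. Then $T^2\equiv0$. For the standard basis, $e_1\cdot e_2=e_1$ and $\gamma(e_1)=-8e_2$. Thus $P(e_1,e_2)=(e_1,e_2)$, and no iterate of $P$ vanishes identically.

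*The case $\nu\ge5$.* Take

$$T(v)=\big(v_2^2-v_3v_4,\ 2v_1v_2,\ 2v_1^2,\ 2v_2^2\big). \tag{11}$$

For finite $\nu$, take $g(v)=v_1^\nu$. For $\nu=\infty$, take $g=0$; the constant last component of $F$ may then be deleted without changing either method.

The first component of $T^2(v)$ is $(2v_1v_2)^2-4v_1^2v_2^2=0$. It follows that

$$T^2(v)=(0,*,*,*),\qquad T^3(v)=(0,0,0,*),\qquad T^4(v)=0.$$

On the other hand, the second component of $v\cdot v'$ is $v_1v_2'+v_2v_1'$. For $a=(0,1,0,0)$ we find

$$a\cdot a=(1,0,0,2),\qquad(a\cdot a)\cdot a=a.$$

So Corollary 2 applies in this case, and Theorem 1(b) applies in the first two. □

**Corollary 3.** *For every $\nu\ge3$, $n\ge n_\nu$ and $p>1$, there is a polynomial problem of full rank and contact order $\nu$ on which (3) has exact order $\lambda_\nu$, while (2) has order at least $p$ from every nearby point.*

*Proof.* In the construction above, replace $H$ by its Taylor polynomial of degree $s\ge2$. This preserves $\nu$ and $P$. It changes $F'^TF'$ by $O(\|x\|^s)$ and $F'^TF$ by $O(\|x\|^{s+1})$. Hence it changes $T$ by $O(\|x\|^{s+1})$. The fourth iterate of the new Gauss-Newton map is therefore $O(\|x\|^{s+1})$, which gives order at least $(s+1)^{1/4}$. □

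## 5. Examples

The orders below are obtained by exact calculation.

**Example 1.** Let $F(x)=(x+x^2,\ 1+x^\nu/\nu)$ with the local solution $x_*=0$. Here $x\cdot y=xy$ and $\gamma(x)=x^{\nu-1}$. For $\nu=3$, the map $P$ is the one in the proof of Theorem 2(b), while $T(x)=2x^3+O(x^4)$. For $\nu=4$ and $\nu=5$, we have $Q(x)=x^2$, and $P$ equals $(xy,-x^3/8)$ and $(xy,x^2y)$, respectively.

**Example 2.** Let $F(x)=(x-x^3,\ x^2)$ and $x_*=0$. The residual and the product both vanish, and

$$T(x)=\frac{6x^5}{1-2x^2+9x^4}.$$

With unit weights, the map of (3) has the leading part $(x^3-3z^2x+2zxy,\ 0)$ of degree three. It sends $(x,0)$ to $(x^3/4,0)$, so (3) has exact order $3$ by Lemma 3. Thus, without the exactness hypothesis of Theorem 2(a), the method (3) can be slower than (2) even for one unknown and zero residual.

**Example 3.** The Freudenstein-Roth function [11], one of the tests in [9], is

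$$F(v)=\big(-13+v_1-2v_2+5v_2^2-v_2^3,\ \ -29+v_1-14v_2+v_2^2+v_2^3\big).$$

At its zero $(5,4)$, the product is $h\cdot h'=h_2h_2'\,c$ with $c=(-41/13,\ 5/13)$. The vector $a=c/c_2^2$ satisfies $a\cdot a=a$, so Theorem 1 and Corollary 2 apply.

Tabl. 1. Exact orders for almost all nearby starting data

| Problem | Residual | Method (2) | Method (3) |
|---|---|---|---|
| Example 1, $\nu=3$ | nonzero | $3$ | $2$ |
| Example 1, $\nu=4$ | nonzero | $2$ | $(1+\sqrt{13})/2$ |
| Example 1, $\nu=5$ | nonzero | $2$ | $1+\sqrt2$ |
| Example 2 | zero | $5$ | $3$ |
| Example 3 | zero | $2$ | $1+\sqrt2$ |
| Square system given by (11) | zero | at most 4 steps | $1+\sqrt2$ |

## 6. Conclusions

For analytic problems of full rank, the local behavior of (3) depends on the contact order of the residual. For $\nu=2$, the method has the same linear factor as the Gauss-Newton method. For $\nu=3$, $\nu=4$ and $\nu\ge5$, its order is at least $2$, $(1+\sqrt{13})/2$ and $1+\sqrt2$. This order is exact almost everywhere precisely when $P^{2n}\not\equiv0$. Under that condition, the Gauss-Newton method can be the faster one precisely in dimensions at least $1$, $2$ and $4$, respectively.

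Two questions remain open. Our proof of exactness needs analyticity, and we do not know whether the criterion holds under the Lipschitz conditions of [9]. We also do not know whether, for zero residual, exact order $2$ of (2) forces exact order $1+\sqrt2$ of (3).
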